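# Stationary MMD Points Can Match Minimum MMD Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The best equally weighted $n$-point approximation of a distribution in maximum mean discrepancy (MMD) solves a non-convex problem, so in practice one computes stationary points instead. We prove that this need not cost anything in the exponent of convergence. We consider analytic kernels, including the Gaussian and inverse multiquadric kernels, and a broad class of light-tailed, possibly multimodal targets in any fixed dimension. Gradient descent is started from an independent sample, with each step size proportional to the target density at the starting point. In polynomially many steps it comes within a factor $n^{\varepsilon}$ of the *global minimum*, up to an arbitrarily small inverse-polynomial term. No noise is injected and nothing is assumed about the trajectory. For the Gaussian kernel and any mixture of Gaussians, the additive term can be dropped and the iterates converge to a stationary point set. In that case even plain gradient descent achieves MMD at most $n^{-1-c}$ for some $c>0$. The proof uses Hörmander's $\bar\partial$-estimate to turn an obstruction to gradient descent into an obstruction to all equally weighted rules.

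## 1 Introduction

Let $\mu$ be a probability distribution on $\mathbb R^d$ and let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. For $\mu_n=\frac1n\sum_i\delta_{x_i}$, the worst integration error over the unit ball of $\mathcal H$ is $\mathrm{MMD}(\mu,\mu_n)$. The accuracy of *minimum MMD points* is
$$e_n(\mu)=\inf_{x_1,\dots,x_n\in\mathbb R^d}\mathrm{MMD}(\mu,\mu_n).$$

Since the objective is non-convex, Chen et al. [1] proposed to study its stationary points. They showed that, along stationary point sets with vanishing MMD, a fixed integrand has error $o(\mathrm{MMD})$. They also bounded the MMD of a noisy descent scheme. Up to logarithms, their bound gives the Monte Carlo rate or preserves the rate of a better initialisation, and it assumes a gradient dominance inequality along the trajectory. Neither result compares the computed points with $e_n(\mu)$, which leaves the following question open:

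*How much accuracy is lost by running gradient descent instead of finding a global minimiser?*

**Our Contributions:** Draw $x_1^{(0)},\dots,x_n^{(0)}$ independently from $\mu$ and iterate
$$x_i^{(t+1)}=x_i^{(t)}-\gamma w_i\nabla h_t(x_i^{(t)}),\qquad h_t=\int k(x,\cdot)\,\mathrm d(\mu_n^{(t)}-\mu)(x).\tag{1}$$
Here $\mu_n^{(t)}$ is the equally weighted empirical measure at time $t$, so $\|h_t\|_{\mathcal H}=\mathrm{MMD}(\mu,\mu_n^{(t)})$. The factors $w_i=w(x_i^{(0)})>0$ only scale the step sizes. The fixed points of (1) are exactly the stationary points of the squared MMD.

Our main result (Theorem 4.3) takes $w$ to be the density of $\mu$. For any $\varepsilon,A>0$, with probability tending to one,
$$\mathrm{MMD}(\mu,\mu_n^{(t)})\le n^{\varepsilon}e_n(\mu)+n^{-A}\tag{2}$$
for all $t$ beyond a polynomial in $n$. This compares descent with the global minimum for the given kernel and target. Neither the algorithm nor the proof needs to know the rate of $e_n(\mu)$.

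The same theorem covers plain descent, $w\equiv1$, whose benchmark is the global minimum for a tempered target. In the mixture-of-Gaussians setting of [1], plain descent converges to a stationary point set with MMD at most $n^{-1-c}$ (Corollary 5.1). Finally, plain descent beats the Monte Carlo rate for every sufficiently smooth bounded kernel and every target whose support is connected by $C^1$ curves (Corollary 5.3).

## 2 Related Work

**Minimum MMD Points:** Xu, Korba and Slepčev [2] proved $e_n(\mu)\le(\log n)^C/n$ for smooth kernels and light tails. Sharp rates for power kernels appear in [3]. These results concern global minimisers. Logarajah, Knoblauch and Sharrock [4] show that local minima become accurate as the number of particles grows, for the Gaussian kernel and compactly supported targets on the line, with free weights.

**Compression:** Kernel thinning and its successors [5, 6] compute equally weighted points with MMD of order $(\log n)^C/n$. This is nearly optimal in the worst case over targets [7]. Corollary 5.1 shows that gradient descent improves on this guarantee by a power of $n$ for each fixed Gaussian mixture.

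**Gradient Flows:** MMD flow was introduced in [8]. Chizat et al. [9] prove mean-field rates for Sobolev kernels on the torus, and Rosenzweig, Slepčev and Wang [10] treat energy kernels. Tian et al. [11] obtain rates for a regularised flow under a source condition on its trajectory. We know of no earlier guarantee of the form (2) for any efficient algorithm.

**Techniques:** Our norm $\|\cdot\|_\lambda$ is a weighted version of that in Sobolev descent [11, 12], and we use it as Bach [13] uses leverage scores. Linearising about the initial state is familiar from lazy training [14], and the induction in Proposition 4.1 follows the analysis of nonlinear Landweber iteration [15]. Testing equal-weight rules against non-negative functions goes back to Bernstein; see [16]. Sign-changing test functions were used for covering radii of designs by Yudin [17]. The construction of holomorphic functions below a plurisubharmonic envelope is due to Hörmander [18] and Bombieri [19]. What is new is the use of these tools to prove that descent works down to the accuracy of the global minimum.

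## 3 Numerical Integration with Minimum MMD Points

This section shows that the existence of an accurate equally weighted rule forces a tail inequality on $\mathcal H$. Section 4 shows that this inequality is all that gradient descent needs.

**Set-Up and Notation:** Write $L=\log n$, $r=L^{-4}$ and $Q(x)=x+[-1/L,1/L]^d$. All estimates are for sufficiently large $n$. We write $X\lesssim Y$ if $X\le L^CY$, with $C$ depending only on fixed parameters.

**Assumption 1 (Analytic kernel).** We have $k(x,y)=\int e^{i\xi\cdot(x-y)}S(\xi)\,\mathrm d\xi$ for an even probability density $S$. There are $b,C>0$ and $\beta\ge1$ such that, with $\Omega(\xi)=b|\xi|^\beta$,
$$C^{-1}(1+|\xi|)^{-C}\le S(\xi)e^{2\Omega(\xi)}\le C(1+|\xi|)^{C}.$$
The upper bound is required only for $|\xi|\ge1$.

Gaussian kernels ($\beta=2$) and inverse multiquadric kernels ($\beta=1$) of any lengthscale qualify. The space $\mathcal H$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,\mathrm d\xi$ with $\|f\|_{\mathcal H}^2=\int|\hat f|^2/S<\infty$. By Cauchy–Schwarz, $|f|\le\|f\|_{\mathcal H}$ on $\mathbb R^d$. Likewise $f$ and $\nabla f$ extend holomorphically to the tube $\mathcal T=\{\zeta\in\mathbb C^d:|\mathrm{Im}\,\zeta|<b/2\}$, where they are bounded by $C\|f\|_{\mathcal H}$.

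**Assumption 2 (Light-tailed target).** The target has a positive, locally Lipschitz density $p$, and for some $\alpha,c,C>0$:

- (a) $p(x)\le C\exp(-c|x|^\alpha)$;
- (b) $p(\sigma x)\ge c\,p(x)$ for $0\le\sigma\le1$;
- (c) $|\nabla\log p|\le C(1+|\log p|)$ almost everywhere.

**Assumption 3 (Regular tails).** There is $\rho>0$ such that, for each $\eta>1$, $\log p(\eta x)/\log p(x)\to\eta^\rho$ as $|x|\to\infty$.

Condition (b) holds for every finite mixture of positive log-concave densities, since each component is bounded and satisfies $p_j(\sigma x)\ge\min\{p_j(0),p_j(x)\}$. Both assumptions hold for finite mixtures of densities proportional to $\exp(-|M_j(x-m_j)|^\rho)$, with $\rho\ge1$ and invertible $M_j$. They also hold for logistic regression posteriors with Gaussian priors.

Assumptions 1 and 2 are in force unless we say otherwise. Assumption 3 is used only to compare with $n$ optimal points rather than $n^{1-\varepsilon}$.

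Fix $\theta\in[1/2,1]$ and $A\ge1$, and put
$$w=p^{2\theta-1},\qquad q=p^\theta=e^{-V},\qquad \mathrm d\mu_\theta\propto q\,\mathrm dx.$$
Thus $\theta=1/2$ gives plain descent, while $\theta=1$ gives $w=p$ and $\mu_\theta=\mu$. By (c) and Grönwall's inequality,
$$|V(x)-V(x')|\le C|x-x'|(1+|V(x)|)\qquad\text{for }|x-x'|\le1.\tag{3}$$
In particular, $V$ varies by $O(1)$ within distance $O(1/L)$ of any point where $V=O(L)$. For $\lambda\in[n^{-2A},1]$ define
$$\|f\|_\lambda^2=\int w|\nabla f|^2\,\mathrm d\mu+\lambda\|f\|_{\mathcal H}^2=\int q^2|\nabla f|^2\,\mathrm dx+\lambda\|f\|_{\mathcal H}^2.$$

**Lemma 3.1 (Envelope).** For all $f\in\mathcal H$ and $x\in\mathbb R^d$, $q(x)|f(x)-f(0)|\lesssim\|f\|_\lambda$.

*Proof.* Since $\|f\|_{\mathcal H}\le n^A\|f\|_\lambda$, we may assume $q(x)\ge n^{-A}$. Then $|x|\lesssim1$ by (a). Let $y$ lie on the segment $[0,x]$. By (b) and (3), $q\ge c\,q(x)$ on $Q(y)$. Lemma A.1, applied to the partial derivatives of $f$, gives
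$$q(x)|\nabla f(y)|\lesssim q(x)\|\nabla f\|_{L^2(Q(y))}+n^{-A}\|f\|_{\mathcal H}\lesssim\|f\|_\lambda.$$
Integrate along the segment. ∎

The property we need is that this envelope is not attained in the region where an $n$-point sample is sparse:
$$q(z)|f(z)-f(0)|\le L^{-B}\|f\|_\lambda\quad\text{for all }f\in\mathcal H\text{ and all }z\text{ with }p(z)\le L^B/n.\tag{$\mathrm T_B$}$$

A function violating $(\mathrm T_B)$ may oscillate, so it need not itself be hard to integrate. We therefore retain only its size, which is encoded by a plurisubharmonic function. Let $\Xi$ be a constant multiple of $L^{1/\beta}$, large enough that $\int_{|\xi|>\Xi}S\le n^{-2A}$, and set
$$\Omega^*(y)=\max_{|\xi|\le\Xi}\{\xi\cdot y-\Omega(\xi)\}.$$
This is a non-decreasing, $\Xi$-Lipschitz function of $|y|$, with $\Omega^*(0)=0$.

**Proposition 3.2 (Obstruction to equally weighted rules).** There is $C_1=C_1(k,A)$ with the following property. Fix $\varepsilon',C_0>0$ and $s\in[1,2]$. Let $z\in\mathbb R^d$ and $0\le\Lambda\le C_0L$. Let $\varphi$ be continuous and plurisubharmonic on $\mathbb C^d$, and suppose that for $x,y\in\mathbb R^d$ and $u\in\mathbb C^d$:

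- (i) $\varphi(x+iy)\le\Lambda+s\Omega^*(y)$;
- (ii) $\varphi(x+u)\le V(x)+C_0\log L$ if $|u|\le2r$;
- (iii) $\varphi(z+u)\ge V(z)-C_0\log L$ if $|u|\le r$.

Then every positive integer $m\le n^{-\varepsilon'}e^{V(z)}$ satisfies
$$e_m(\mu_\theta)\ge\exp\{-\Lambda-C_1(s-1)L-o(L)\},$$
uniformly in $z,\Lambda,\varphi$ and $m$.

The proof is in Appendix A.2. We can now link the global minimum to $(\mathrm T_B)$.

**Theorem 3.3 (Accurate rules force small tails).** Fix $\varepsilon,B>0$. Let $1\le m\le n^{\theta-\varepsilon}$, or let $1\le m\le n^\theta$ if Assumption 3 holds. For large $n$, every $\lambda\in[n^{-2A},1]$ with $\sqrt\lambda\ge n^\varepsilon e_m(\mu_\theta)$ satisfies $(\mathrm T_B)$.

*Proof.* Suppose that $(\mathrm T_B)$ fails for a point $z$ and a function $f$ with $\|f\|_\lambda=1$. Then $V(z)\ge\theta L-O(\log L)$. Put $\Lambda_0=\log\lambda^{-1/2}\in[0,AL]$, so that $\|f\|_{\mathcal H}\le e^{\Lambda_0}$.

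*Step 1: Truncation.* The entire function
$$F(\zeta)=\int_{|\xi|\le\Xi}e^{i\xi\cdot\zeta}\hat f(\xi)\,\mathrm d\xi-f(0)$$
differs from $f-f(0)$ by at most $1$ on $\mathbb R^d$. Lemma 3.1 and the choice of $z$ give
$$\log|F|\le V+O(\log L)\ \text{ on }\mathbb R^d,\qquad \log|F(z)|\ge V(z)-O(\log L).\tag{4}$$
By Cauchy–Schwarz and $\int_{|\xi|\le\Xi}Se^{2\Omega}\lesssim1$,
$$\log|F(x+iy)|\le\Lambda_0+\Omega^*(y)+O(\log L).\tag{5}$$
In particular, $\log|F|\le CL$ on $\mathcal T$, and $V(z)=O(L)$.

*Step 2: Moving the contact point outwards.* We choose constants $\eta\ge1$, $s\in[1,2]$ and $\varepsilon'>0$ with $(C_1+A)(s-1)\le\varepsilon/2$, together with a point $z_1$ and a number $M\ge0$. They will be such that $\Psi(x)=s\log|F(x)|-V(\eta x)$ satisfies
$$\sup_{\mathbb R^d}\Psi\le M+O(\log L),\qquad \Psi(z_1)\ge M-O(\log L),\qquad m\le n^{-\varepsilon'}e^{V(\eta z_1)}.\tag{6}$$
If $m\le n^{\theta-\varepsilon}$, take $\eta=s=1$, $z_1=z$, $M=0$ and $\varepsilon'=\varepsilon/2$.

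Under Assumption 3, take $\eta>1$ close enough to $1$ and let $s=\eta^{2\rho}$. Then $V(\eta x)=\eta^\rho V(x)+o(L)$ uniformly on sets where $V(x)=O(L)$. As $F$ is bounded on $\mathbb R^d$, the function $\Psi$ attains its maximum $M$ at some $z_1$. By (4),
$$M\ge\Psi(z)\ge(s-\eta^\rho)V(z)-o(L)>0.$$
Hence $V(\eta z_1)\le s\log|F(z_1)|\le CL$, and (b) gives $V(z_1)=O(L)$. Using (4) again, $M\le(s-\eta^\rho)V(z_1)+o(L)$. It follows that $V(z_1)\ge V(z)-o(L)$, and so $V(\eta z_1)\ge\eta^\rho\theta L-o(L)$. Thus (6) holds for all $m\le n^\theta$, with $\varepsilon'=\theta(\eta^\rho-1)/2$.

*Step 3: The envelope.* Define
$$\varphi(\zeta)=s\max_{u\in\mathbb C^d,\,|u|\le r}\log|F(\zeta/\eta+u)|-M.$$
Since $F\not\equiv0$, this is finite, continuous and plurisubharmonic. By (5), it satisfies (i) with $\Lambda=s\Lambda_0+O(\log L)$. By (6), it satisfies (iii) at the point $\eta z_1$.

In checking (ii), we may assume $V(x)=O(L)$, since otherwise (i) suffices. Then (3) and (6) give $s\log|F|\le M+V(x)+O(\log L)$ on $Q(x/\eta)$. Lemma A.1 gives $|F(x/\eta+u)|\lesssim1+\sup_{Q(x/\eta)}|F|$ for $|u|\le3r$. Since $M+V(x)\ge-O(1)$, condition (ii) follows.

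Proposition 3.2 now yields
$$e_m(\mu_\theta)\ge\sqrt\lambda\;n^{-(C_1+A)(s-1)-o(1)}\ge\sqrt\lambda\;n^{-\varepsilon/2-o(1)},$$
which contradicts the hypothesis on $\lambda$. ∎

## 4 Computing Near-Minimum MMD Points

We begin with a deterministic estimate that does not use Assumptions 1–3. It needs a bounded positive function $w$, and a kernel whose space consists of $C^2$ functions satisfying
$$|f(x)|,\ |\nabla f(x)|,\ \|\nabla^2f(x)\|_{\mathrm{op}}\le\kappa\|f\|_{\mathcal H}\qquad(x\in\mathbb R^d).\tag{7}$$
Assumption 1 implies (7). From now on, $\gamma\in(0,1]$ is fixed with $3\kappa^2\gamma\sup w\le1$.

Write $v_i=x_i^{(t+1)}-x_i^{(t)}$. We have $\|h_t\|_{\mathcal H}\le2\kappa$ and $\|h_{t+1}-h_t\|_{\mathcal H}\le\frac\kappa n\sum_i|v_i|$. Expanding the square and applying Taylor's theorem to $h_t$ gives
$$\|h_{t+1}\|_{\mathcal H}^2-\|h_t\|_{\mathcal H}^2\le\frac1n\sum_i\big(2v_i\cdot\nabla h_t(x_i^{(t)})+3\kappa^2|v_i|^2\big)\le-\frac\gamma n\sum_iw_i|\nabla h_t(x_i^{(t)})|^2.\tag{8}$$
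So the MMD never increases, and the gradient of its square tends to zero.

Define the operator $D$ by $\langle f,Dg\rangle_{\mathcal H}=\int w\,\nabla f\cdot\nabla g\,\mathrm d\mu$, and let $D_\lambda=D+\lambda I$. Then $0\preceq\gamma D\preceq I$ and $\|f\|_\lambda=\|D_\lambda^{1/2}f\|_{\mathcal H}$.

**Proposition 4.1 (Descent near the initial points).** Let $\lambda\in(0,1]$, $T=\lceil1/(\gamma\lambda)\rceil$ and $U=\{y\in(\mathbb R^d)^n:\max_i|y_i-x_i^{(0)}|\le\Delta\}$. Suppose that for all $f,g\in\mathcal H$ and $y,y'\in U$,
$$\|D_\lambda^{-1/2}h_0\|_{\mathcal H}\le a_1,$$
$$\Big|\frac1n\sum_iw_i\nabla f(y_i)\cdot\nabla g(y_i')-\langle f,Dg\rangle_{\mathcal H}\Big|\le a_2\|f\|_\lambda\|g\|_\lambda,$$
$$\max_iw_i|\nabla f(y_i)|\le a_3\|f\|_\lambda.$$
If $16a_2(1+\log T)\le1$ and $8a_1a_3(1+\log T)\le\Delta$, then $\|h_t\|_{\mathcal H}\le8a_1\sqrt\lambda$ for all $t\ge T$.

*Proof.* Put $u_t=\gamma\|h_t\|_\lambda$. We show by induction on $t\le T$ that $x^{(t)}\in U$ and $u_t\le8a_1/(t+1)$. Suppose this holds at all times $j<t$. By time $t$, each particle has moved at most $a_3\sum_{j<t}u_j\le\Delta$, so $x^{(t)}\in U$.

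For $j<t$ and $f\in\mathcal H$,
$$\langle f,h_{j+1}-h_j\rangle_{\mathcal H}=-\gamma\int_0^1\frac1n\sum_iw_i\nabla f\big((1-\sigma)x_i^{(j)}+\sigma x_i^{(j+1)}\big)\cdot\nabla h_j(x_i^{(j)})\,\mathrm d\sigma.$$
As $U$ is convex, this gives $h_{j+1}=(I-\gamma D)h_j+R_j$ with $\|D_\lambda^{-1/2}R_j\|_{\mathcal H}\le a_2u_j$. For $0\le j\le T$, the spectral theorem gives
$$\|\gamma D_\lambda(I-\gamma D)^j\|_{\mathrm{op}}\le\frac1{j+1}+\gamma\lambda\le\frac4{j+1}.$$
Unrolling the recursion, we obtain
$$u_t\le\frac{4a_1}{t+1}+\sum_{j<t}\frac{32a_1a_2}{(t-j)(j+1)}\le\frac{4a_1+64a_1a_2(1+\log T)}{t+1}\le\frac{8a_1}{t+1}.$$
This completes the induction. Finally, $\|h_T\|_{\mathcal H}\le u_T/(\gamma\sqrt\lambda)\le8a_1\sqrt\lambda$, and (8) covers later times. ∎

We return to the setting of Section 3, with $w=p^{2\theta-1}$ and independent initial points.

**Proposition 4.2 (Small tails suffice).** There is a constant $B$ with the following property. If $\lambda=\lambda_n\in[n^{-2A},1]$ satisfies $(\mathrm T_{B+1})$ for large $n$, then with probability $1-O(1/L)$,
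$$\mathrm{MMD}(\mu,\mu_n^{(t)})\lesssim n^{\theta-1}\sqrt\lambda\qquad\text{for all }t\ge1/(\gamma\lambda).$$

The proof, in Appendix A.3, verifies the three conditions of Proposition 4.1. Combining the two halves gives our main result.

**Theorem 4.3 (Descent matches the global minimum).** Suppose Assumptions 1 and 2 hold. Fix $\theta\in[1/2,1]$, $\varepsilon\in(0,1/8)$ and $A\ge1$. Let $m=\lfloor n^{\theta-\varepsilon}\rfloor$, or $m=\lfloor n^\theta\rfloor$ if Assumption 3 also holds, and set
$$\delta_n=n^\varepsilon e_m(\mu_\theta)+n^{-A}.$$
Run (1) with $w=p^{2\theta-1}$ from $n$ independent samples of $\mu$. With probability $1-O(1/\log n)$,
$$\mathrm{MMD}(\mu,\mu_n^{(t)})\le n^{\theta-1}\delta_n\qquad\text{for all }t\ge n^\varepsilon/(\gamma\delta_n^2).$$
In particular, under Assumptions 1–3, the choice $\theta=1$ gives (2) for all $t\ge n^{2A+\varepsilon}/\gamma$.

*Proof.* Independent sampling shows $e_m(\mu_\theta)\le m^{-1/2}$, so $\delta_n\to0$. Set $\sqrt\lambda=n^{-\varepsilon/2}\delta_n\in[n^{-A-1},1]$. Theorem 3.3, with $\varepsilon/2$ and $A+1$ in place of $\varepsilon$ and $A$, gives $(\mathrm T_{B+1})$. Apply Proposition 4.2 and absorb the power of $L$ into $n^{\varepsilon/2}$. ∎

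**Proposition 4.4 (Convergence to stationarity).** Under Assumption 1 there is $c_k>0$ with the following property. If $\mathrm{MMD}(\mu,\mu_n^{(t)})\le c_k/n$ for some $t$, then (1) converges to a stationary point set.

*Proof.* Appendix A.2 provides $\chi\in\mathcal H$ that is non-negative, vanishes at infinity and has $\chi(0)=1$. Take $c_k=1/(2\|\chi\|_{\mathcal H})$. At time $t$ and at all later times, testing against a translate of $\chi$ shows that every particle $x_i$ satisfies $\int\chi(x-x_i)\,\mathrm d\mu(x)\ge1/(2n)$. Hence the iterates are bounded.

The function $E=\mathrm{MMD}^2$ of the particles is real analytic. By (8),
$$E(x^{(t)})-E(x^{(t+1)})\ge c\,|\nabla E(x^{(t)})|\,|x^{(t+1)}-x^{(t)}|$$
with $c>0$ independent of $t$, and equal successive values of $E$ force $x^{(t+1)}=x^{(t)}$. For analytic $E$, a bounded sequence with these two properties converges [20, Theorem 3.2]. The limit is stationary by (8). ∎

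**Remark 4.5 (The role of the algorithm).** Repeating every point of a stationary set equally often gives a larger stationary set with the same MMD. A bound like (2) therefore cannot hold for all stationary point sets. Theorem 4.3 concerns those that descent finds.

**Remark 4.6 (The role of the step sizes).** Particles in the tail are scarce, and they are the first to leave the linear regime. Taking $w=p$ slows them down and lets the many central particles make the correction. The normalising constant of $p$ can be absorbed into $\gamma$.

## 5 Examples

### 5.1 Mixture of Gaussians

**Corollary 5.1.** Let $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$ and let $\mu$ be a finite mixture of non-degenerate Gaussians on $\mathbb R^d$. Fix $\theta\in[1/2,1]$ and $\varepsilon>0$. There is $c=c(k,\mu)>0$ such that, with probability $1-O(1/\log n)$, the iteration (1) converges to a stationary point set whose MMD is:

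1. at most $n^{-1-c}$;
2. at most $n^\varepsilon e_n(\mu)$, if $\theta=1$.

Both bounds hold after polynomially many steps.

*Proof.* For part 1, we verify $(\mathrm T_B)$ for every $B$ with $\sqrt\lambda=n^{-\theta-c_0}$, where $c_0\in(0,1)$ is chosen below. Let $\|f\|_\lambda\le1$, $F=f-f(0)$ and $p(z)\le L^B/n$. Cauchy–Schwarz gives $|F(x+iy)|\le2n^{\theta+c_0}e^{|y|^2/\ell^2}$. If $V(z)\ge(\theta+2c_0)L$, then $q(z)|F(z)|\le2n^{-c_0}$, as required.

Otherwise $|z|^2\le C\ell^2L$, with $C$ independent of $c_0$ and $\theta$. For $\sigma\in(0,1)$, consider $H(\zeta)=F((1+\sigma\zeta)z)$ on the unit disc, where
$$\log|H|\le(\theta+2c_0+C\sigma^2)L+1.$$
Log-concavity of the component that dominates at $z$ gives $V(az)\le aV(z)+O(1)$ for $a\in[0,1]$. By Lemma 3.1,
$$\log|H|\le(\theta+2c_0-\sigma/4)L+O(\log L)\qquad\text{on }[-1,-1/2].$$
Let $\omega>0$ be the harmonic measure of this slit, seen from $0$ in the slit disc. The two-constants theorem gives
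$$\log|F(z)|\le(\theta+2c_0+C\sigma^2-\omega\sigma/4)L+O(\log L).$$
Choose $\sigma\le\omega/(8C)$ and $c_0=\omega\sigma/24$. Since $V(z)\ge\theta L-O(\log L)$, we get $q(z)|F(z)|\lesssim n^{-c_0}$. Propositions 4.2 and 4.4 now give convergence and part 1, with $c=c_0/2$.

For part 2 it suffices to prove $e_n(\mu)\ge n^{-C}$, since we can then apply Theorem 4.3 with $A\ge C$ and a smaller $\varepsilon$. The mean embedding $g=\int k(y,\cdot)\,\mathrm d\mu(y)$ has Gaussian decay, and $g(x)\ge c'\exp(-|x|^2/(2\ell_1^2))$ for some $\ell_1>\ell$. Take $R$ to be a constant multiple of $\sqrt L$ such that $g\le1/(2n)$ outside the ball $B(0,R)$.

Let $h=\frac1n\sum_ik(x_i,\cdot)-g$ for an arbitrary point set. If some $x_i$ lies outside the ball, then $h(x_i)\ge1/(2n)$. Otherwise, fix $J>1$ with $(J-1)/\ell>J/\ell_1$ and take $|x|=JR$. Then
$$h(x)\le e^{-(J-1)^2R^2/(2\ell^2)}-g(x)\le-g(x)/2\le-n^{-C}.$$
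In both cases the claim follows from $\|h\|_{\mathcal H}\ge\sup|h|$. ∎

Chen et al. [1] measured a decay of about $n^{-1.35}$ for such a kernel and target, using a different initialisation. Part 1 proves that plain descent from a sample has an exponent strictly above one.

### 5.2 Plain Descent for Other Targets and Kernels

**Corollary 5.2.** Under Assumptions 1 and 2, with probability $1-O(1/\log n)$, plain descent has MMD at most $(\log n)^C/n$ for all $t\ge n/\gamma$.

*Proof.* Take $\theta=1/2$ and $\sqrt\lambda=L^{2B+3}n^{-1/2}$. The bound $|f|\le\lambda^{-1/2}\|f\|_\lambda$ gives $(\mathrm T_{B+1})$. Apply Proposition 4.2. ∎

The last example drops Assumptions 1–3 altogether.

**Corollary 5.3.** Let $k$ satisfy (7). Suppose that any two points of $\operatorname{supp}\mu$ are joined within it by a piecewise $C^1$ curve. Then, for any $t_n\to\infty$, plain descent satisfies $\mathrm{MMD}(\mu,\mu_n^{(t_n)})=o_P(n^{-1/2})$.

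*Proof.* Fix $\lambda\in(0,1]$ and put $\Delta=n^{-1/4}$. The empirical version of $D$ is within $O_P(n^{-1/2})$ of $D$ in Hilbert–Schmidt norm. Proposition 4.1 therefore applies with probability tending to one, with
$$a_1=\|D_\lambda^{-1/2}h_0\|_{\mathcal H}=O_P(n^{-1/2}),\qquad a_2=O_P(n^{-1/4}),\qquad a_3=\kappa/\sqrt\lambda.$$
It gives $n\,\mathrm{MMD}^2\le64n\lambda a_1^2$ at time $t_n$. Let $(f_j)$ be an orthonormal eigenbasis of the compact operator $D$, with eigenvalues $d_j$. Then
$$\mathbb E[n\lambda a_1^2]=\sum_j\frac{\lambda}{d_j+\lambda}\operatorname{Var}_\mu(f_j),\qquad\sum_j\operatorname{Var}_\mu(f_j)\le\kappa^2.$$
If $d_j=0$, then $\nabla f_j$ vanishes on the support, so $f_j$ is constant there and has zero variance. The expectation thus tends to zero as $\lambda\to0$, and Markov's inequality finishes the proof. ∎

## 6 Discussion

For analytic kernels and light-tailed targets, non-convexity does not prevent gradient descent from attaining the convergence exponent of minimum MMD points. With density-proportional step sizes, the linear regime lasts essentially until no equally weighted rule could do better.

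Our results are asymptotic in $n$ for fixed dimension, kernel and target, and we have not optimised the constants. The algorithm needs independent samples from $\mu$ and exact gradients of the kernel mean embedding. When the MMD stays above $c_k/n$, we prove that the gradient vanishes but not that the particles converge. It remains open whether $n^\varepsilon$ can be replaced by a power of $\log n$, and whether plain descent also satisfies (2).

## Appendix A: Proof of Theoretical Results

### A.1 A Preliminary Result

**Lemma A.1 (Local estimate).** Fix $A'>0$ and let $F$ be bounded and holomorphic on $\mathcal T$. For $x\in\mathbb R^d$ and $u\in\mathbb C^d$ with $|u|\le L^{-3}$,
$$|F(x+u)|\lesssim\|F\|_{L^2(Q(x))}+n^{-A'}\sup_{\mathcal T}|F|.$$

*Proof.* Let $P$ be the Taylor polynomial of $F$ at $x$ of degree $N=\lceil L\rceil$. On the polydisc of radius $1/L$ about $x$, Cauchy's estimates give $|F-P|\le(C/L)^L\sup|F|$. The factor $(C/L)^L$ is eventually smaller than any fixed power of $1/n$.

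Expansion in Legendre polynomials gives $\sup_{Q(x)}|P|\le(N+1)^dL^{d/2}\|P\|_{L^2(Q(x))}$. Markov's polynomial inequality bounds each partial derivative of $P$ of order $j$ on $Q(x)$ by $(N^2L)^j\sup_{Q(x)}|P|$. Summing the Taylor series of $P$,
$$|P(x+u)|\le\exp(\sqrt d\,N^2L|u|)\sup_{Q(x)}|P|\le C\sup_{Q(x)}|P|.$$
Combining these estimates proves the lemma. ∎

### A.2 Proof of Proposition 3.2

We use the following form of Hörmander's theorem [18, Theorem 4.4.2]. Let $\Phi$ be plurisubharmonic on $\mathbb C^d$, and let $\varpi$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\varpi|^2e^{-\Phi}<\infty$. Then, for any fixed $z$, the equation $\bar\partial v=\varpi$ has a solution with
$$\int|v|^2e^{-\Phi}(1+|\zeta-z|^2)^{-2}\le\int|\varpi|^2e^{-\Phi}.$$
Note that (i) and (iii) imply $V(z)=O(L)$.

**Step 1: A non-negative function below the envelope.** Let $\vartheta$ be a smooth cut-off with values in $[0,1]$, supported in the complex ball $B(z,r)$, equal to $1$ on $B(z,r/2)$, and with gradient $O(1/r)$. Apply the theorem with $\Phi=\varphi+2d\log|\zeta-z|$ and $\varpi=\bar\partial\vartheta$. By (iii), the right-hand side is $\lesssim e^{-V(z)}$.

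The solution $v$ is holomorphic near $z$, where $e^{-\Phi}$ is not integrable. Hence $v(z)=0$. So $G_0=\vartheta-v$ is entire, $G_0(z)=1$, and
$$\int|G_0|^2e^{-\varphi}(1+|\zeta-z|)^{-2d-4}\lesssim e^{-V(z)}.$$
The sub-mean value inequality on $B(\zeta,r)$ gives
$$|G_0(\zeta)|^2\lesssim e^{-V(z)}(1+|\zeta-z|)^{2d+4}\max_{B(\zeta,r)}e^{\varphi}.$$
Define $G(\zeta)=e^{V(z)}G_0(\zeta)\overline{G_0(\bar\zeta)}$. This function is entire and non-negative on $\mathbb R^d$, with $G(z)=e^{V(z)}$. By (i), (ii) and $\Xi r\le1$,
$$|G(\zeta)|\lesssim(1+|\zeta-z|)^{2d+4}e^{\Lambda+s\Omega^*(\mathrm{Im}\,\zeta)},\tag{9}$$
$$|G(x+u)|\lesssim(1+|x-z|)^{2d+4}e^{V(x)}\qquad(x\in\mathbb R^d,\ |u|\le r).\tag{10}$$

**Step 2: Localisation in $\mathcal H$.** Let $\chi$ be the square of the characteristic function of a smooth, even probability density supported in $\{|\xi|\le1/2\}$. Then $\chi\in\mathcal H$, $\chi\ge0$ on $\mathbb R^d$, and $\chi(0)=1$. Integration by parts gives
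$$|\chi(\zeta)|\le C_N(1+|\zeta|)^{-N}e^{|\mathrm{Im}\,\zeta|}\qquad\text{for every }N.$$
Put $W=L^{1/(2\beta)}$. For a constant $\Delta\in(0,1)$ to be chosen, define
$$g_1(x)=G(x)\chi(x-z),\qquad g_2(x)=G(x)\,(\Delta^2-|x-z|^2)\,\chi(W(x-z)).$$
Both functions are real on $\mathbb R^d$ and have entire extensions. By (9),
$$|g_j(x+iy)|\lesssim(1+|x-z|)^{-d-1}\exp\{\Lambda+s\Omega^*(y)+W|y|\}.$$
Shifting the contour in the Fourier integral gives
$$|\hat g_j(\xi)|\lesssim e^\Lambda\inf_y\exp\{s\Omega^*(y)+W|y|-\xi\cdot y\}.$$

Let $\xi'$ have the direction of $\xi$ and length $(|\xi|-W)_+/s$. Take $y$ in that direction and use Legendre duality. The infimum is at most $e^{-s\Omega(\xi')}$ if $|\xi'|\le\Xi$, and it is zero otherwise. In the first case $|\xi|\le3\Xi$ and $|\xi|-|\xi'|\le W+(s-1)\Xi$. Hence
$$\Omega(\xi)-s\Omega(\xi')\le b\beta(3\Xi)^{\beta-1}\big(W+(s-1)\Xi\big)\le C_1(s-1)L+o(L),$$
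where $C_1$ depends only on $k$ and $A$. The lower bound on $S$ now shows that $g_1,g_2\in\mathcal H$, with
$$\|g_j\|_{\mathcal H}\le\exp\{\Lambda+C_1(s-1)L+o(L)\}.\tag{11}$$

Let $\nu$ be any equally weighted $m$-point measure. Translations preserve the norm of $\mathcal H$. By (11), it suffices to show that $\nu$ makes an integration error of at least $L^{-C}$ on a translate of $g_1$ or on $g_2$.

**Step 3: A node near $z$ carries too much mass.** Suppose $\nu$ has a node $z+a$ with $|a|\le\Delta$. Since $g_1\ge0$,
$$\int g_1(x-a)\,\mathrm d\nu(x)\ge e^{V(z)}/m\ge n^{\varepsilon'}.$$
On the other hand, (9) and (10) give
$$q(x)G(x-a)\lesssim(1+|x-a-z|)^{2d+4}\exp\big(\min\{V(x-a),\Lambda\}-V(x)\big).$$
If $V(x)\ge\Lambda$, the exponent is non-positive. Otherwise it is at most $C\Delta L$ by (3), with $C$ independent of $\Delta$. Therefore $\int g_1(x-a)\,\mathrm d\mu_\theta(x)\lesssim n^{C\Delta}$. Fix $\Delta$ with $C\Delta\le\varepsilon'/2$. The integration error is then at least $1$.

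**Step 4: Without such a node, mass is missing.** Suppose $\nu$ has no node within distance $\Delta$ of $z$. Then $\int g_2\,\mathrm d\nu\le0$.

By (10) and Cauchy's estimate, $|\nabla G|\lesssim G(z)$ on $B(z,r/2)$. Together with (3), this provides a constant $C_2$ such that, on the real ball $B(z,L^{-C_2})$,
$$G\ge G(z)/2,\qquad q\ge q(z)/2,\qquad\chi(W(\cdot-z))\ge1/2.$$
Since $q(z)G(z)=1$ and $g_2\ge0$ on $B(z,\Delta)$, we get $\int_{B(z,\Delta)}g_2q\ge L^{-C_3}$. For any $N>3d+6$, the bound (10) gives
$$\int_{|x-z|>\Delta}|g_2|\,q\le C_{N,\Delta}\,L^{C_4}W^{-N}.$$
Neither $C_3$ nor $C_4$ depends on $N$. Taking $N$ large gives $\int g_2\,\mathrm d\mu_\theta\ge L^{-C}$, which completes the proof. ∎

### A.3 Proof of Proposition 4.2

In this proof, the exponents hidden in $\lesssim$ do not depend on $B$. Let $B\ge16$, $\tau=L^B/n$ and $\Delta=L^{-B/4}\le r$, and write $X_i=x_i^{(0)}$.

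**A leverage function.** Define
$$K(x)=1+\sup\{|f(y)-f(0)|:\|f\|_\lambda\le1,\ y\in Q(x)\}\le3n^A.$$
Lemma A.1, applied to $f-f(0)$, and Cauchy's estimates give
$$|\nabla f(y)|+\|\nabla^2f(y)\|_{\mathrm{op}}\lesssim K(x)\|f\|_\lambda\qquad\text{for }|y-x|\le r.\tag{12}$$
If $q(x)\le n^{-A-1}$, then $q(x)K(x)\le3/n$. Otherwise $p$ and $q$ vary by a bounded factor on $Q(x)$. Lemma 3.1 and $(\mathrm T_{B+1})$ therefore yield
$$qK\lesssim1\ \text{ on }\mathbb R^d,\qquad qK\lesssim L^{-B}\ \text{ on }\{p\le\tau\}.\tag{13}$$
The ball $\{|x|\le L^{2/\alpha}\}$ has volume $\lesssim1$. By (a), the integrals of $p$, $qK$ and $q^2K^2$ outside it decay faster than any power of $n$. Hence
$$\int q^2K^2\lesssim1,\qquad\int_{p\le\tau}(qK+q^2K^2)\lesssim L^{-B},\qquad n\,\mu\{p<L^{-B}/n\}\lesssim L^{-B}.\tag{14}$$

**Sampling errors.** For a bounded measurable function $Z$ with values in a separable Hilbert space, splitting at the level $\tau$ gives
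$$\mathbb E\Big\|\frac1n\sum_iZ(X_i)-\int Z\,\mathrm d\mu\Big\|\le\Big(\frac1n\int_{p>\tau}\|Z\|^2p\Big)^{1/2}+2\int_{p\le\tau}\|Z\|\,p.\tag{15}$$

First take $Z(x)=D_\lambda^{-1/2}(k(x,\cdot)-k(0,\cdot))$, so that $\|Z\|\le K$. On $\{p>\tau\}$ we have $K^2p\le\tau^{1-2\theta}q^2K^2$. On $\{p\le\tau\}$ we have $Kp\le\tau^{1-\theta}qK$. By (14) and (15),
$$\mathbb E\|D_\lambda^{-1/2}h_0\|_{\mathcal H}\lesssim\tau^{1-\theta}L^{-B/2}.$$

Next take the Hilbert–Schmidt operator
$$Z(x)=w(x)\sum_{l=1}^d\big(D_\lambda^{-1/2}\partial_lk(x,\cdot)\big)^{\otimes2}.$$
Its mean is $D_\lambda^{-1/2}DD_\lambda^{-1/2}$, and (12) gives $\|Z\|\lesssim wK^2=q^2K^2/p$. By (13) and (14), the right-hand side of (15) is $\lesssim(n\tau)^{-1/2}+L^{-B}\lesssim L^{-B/2}$. This controls the second condition of Proposition 4.1 at $y=y'=x^{(0)}$.

By (12), passing to arbitrary $y,y'\in U$ changes the bilinear form by an amount
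$$\lesssim\Delta\,\|f\|_\lambda\|g\|_\lambda\cdot\frac1n\sum_iw_iK(X_i)^2.$$
The last average has expectation $\int q^2K^2\lesssim1$.

**Particle speeds.** Take $B$ large. By (14), with probability $1-O(1/L)$, every $X_i$ satisfies $p(X_i)\ge L^{-B}/n=\tau L^{-2B}$. We have $wK=p^{\theta-1}qK$. By (13), this is $\lesssim\tau^{\theta-1}$ where $p>\tau$. Where $\tau L^{-2B}\le p\le\tau$, it is
$$\lesssim\tau^{\theta-1}L^{2B(1-\theta)}L^{-B}\le\tau^{\theta-1},$$
because $\theta\ge1/2$. By (12), this controls the third condition of Proposition 4.1.

**Conclusion.** Apply Markov's inequality to the three expectations above, at the cost of a factor $L$. With probability $1-O(1/L)$, the conditions of Proposition 4.1 hold with
$$a_1\lesssim\tau^{1-\theta}L^{-B/2},\qquad a_2\lesssim L^{-B/4},\qquad a_3\lesssim\tau^{\theta-1}.$$
Since $1+\log T=O(L)$, a sufficiently large constant $B$ ensures both $16a_2(1+\log T)\le1$ and $8a_1a_3(1+\log T)\le\Delta$. For every integer $t\ge1/(\gamma\lambda)$, we conclude that
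$$\mathrm{MMD}(\mu,\mu_n^{(t)})\le8a_1\sqrt\lambda\lesssim n^{\theta-1}L^{B(1/2-\theta)}\sqrt\lambda\le n^{\theta-1}\sqrt\lambda.\qquad∎$$
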